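# Global Newton–Galerkin Methods for Quasilinear Elliptic Problems up to Quartic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The damped Newton method is studied for the convex functional with integrand $(1+|\nabla u|^2)^{q/2}$ on a bounded Lipschitz domain, with Lipschitz boundary values. For $1<q\le 4$ it is shown to converge in $W^{1,\min(q,2)}$, from every starting point in this space with the given boundary values and for every load in the dual space. The damping factors can be prescribed in advance, and the convergence is uniform under mesh refinement. If the solution has a bounded gradient, a sufficiently small constant damping factor gives a mesh independent linear rate down to the discretization error. Neither the residual nor the Newton matrix is modified.

For $q>2$ the iteration must be allowed to *increase* the functional. For suitable loads, every damping strategy that stays in the initial level set loses mesh independence. Standard backtracking can even need a number of steps that grows like a power of the number of unknowns. The exponent $4$ is critical: for $q>4$, in two or more space dimensions, there is a load for which the exact Newton method started at zero fails for every choice of damping factors in $(0,1]$.

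**Key words.** quasilinear elliptic PDEs, damped Newton methods, inexact Newton methods, global convergence, mesh independence, finite element methods

**AMS subject classification.** 35J62, 49M15, 65J15, 65N30

## 1 Introduction

This paper concerns the *global* convergence of Newton's method for the variational problem

$$f(u)=\frac1q\int_\Omega\big(1+|\nabla u|^2\big)^{q/2}dx-\langle g,u\rangle=\min . \tag{1.1}$$

DEUFLHARD AND WEISER [6] proposed to solve such problems by a Newton iteration in function space, with corrections computed by finite elements and damping factors controlled by the decrease of $f$. They proved global convergence under an affine conjugate Lipschitz condition, and (1.1), with $q=2p$, is their example. However, (1.1) violates that condition for every $q\ne2$ (Remark 1 below).

Later theory does not close this gap. The mesh independence principles of [2, 14] are local. HEID AND WIHLER [9] and HEID [8] treat damped Newton methods for strongly monotone, Lipschitz continuous operators in Hilbert space. BRINGMANN, BRUNNER AND PRAETORIUS [4] assume a locally Lipschitz continuous Fréchet derivative in Hilbert space. For growth $q<2$, SCHMIDT [12] obtains global convergence after adding a linear diffusion term. DE DIEGO, GARCIA, STADLER AND WANG [5] point out the difficulty of the infinite dimensional problem and prove convergence on a fixed mesh. Other bounds concern other iterations: relaxed Kačanov schemes converge at mesh independent rates [3, 7], and barrier methods need polynomially many steps [11]. To our knowledge, no mesh independent global result for Newton's method itself is known for (1.1) with any $q>2$.

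In Section 2 we prove such a result for $1<q\le4$. The main case is $2<q\le4$, where a single Newton step may make $f$ infinite. Nevertheless the Newton direction of $f$ turns out to be a uniform descent direction for a *different* functional, obtained from $f$ by truncation. Section 3 derives damping strategies and a multilevel scheme from this fact. Section 4 shows that the picture is sharp. Damping by functional decrease, which works for $1<q\le2$, is not mesh independent for any $q>2$. For $q>4$ and $d\ge2$, no damping at all makes the exact Newton method converge for all loads in $H^{-1}$.

## 2 Global Convergence without a Lipschitz Condition

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $q>1$, and

$$u_D\in W^{1,\infty}(\Omega),\qquad X:=W_0^{1,\min(q,2)}(\Omega),\qquad g\in X^* .$$

We consider $f$ on $u_D+X$, with the value $+\infty$ outside $W^{1,q}$. It has a unique minimizer $u^*\in u_D+W_0^{1,q}(\Omega)$, and we put $f^*=f(u^*)$. The integrand $W(\xi)=(1+|\xi|^2)^{q/2}/q$ has the gradient and Hessian

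$$\tau(\xi)=a\xi,\qquad A(\xi)=aI+(q-2)\,a\,\frac{\xi\xi^T}{1+|\xi|^2},\qquad a=a(\xi):=(1+|\xi|^2)^{(q-2)/2}.$$

The eigenvalues of $A$ lie between $a$ and $(q-1)a$. We write

$$(v,v')_u:=\int_\Omega A(\nabla u)\nabla v\cdot\nabla v',\qquad \|v\|_u:=(v,v)_u^{1/2},\qquad \|v\|:=\|\nabla v\|_{L^2}.$$

Let $V$ be a closed subspace of $X$, for instance $X$ itself or a finite element space, and let $u\in u_D+V$. Then

$$V(u):=\{v\in V:\ \|v\|_u<\infty\}$$

embeds continuously into $X$. This follows from $A\ge I$ if $q\ge2$, and from Hölder's inequality if $q<2$. By Fatou's lemma, $V(u)$ is a Hilbert space. If $f(u)<\infty$, the *Newton correction* $\Delta u\in V(u)$ is therefore uniquely defined by

$$(\Delta u,v)_u=\langle g,v\rangle-\int_\Omega\tau(\nabla u)\cdot\nabla v\qquad\text{for all }v\in V(u). \tag{2.1}$$

For $q>2$ the correction need not lie in $W^{1,q}$, so we also need it at points of infinite energy. A direct calculation gives

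$$\tau(\xi)=\theta A\xi+\gamma\xi,\qquad \theta:=\frac1{q-1},\qquad \gamma:=(1-\theta)(1+|\xi|^2)^{(q-4)/2}. \tag{2.2}$$

Hence (2.1) is equivalent to

$$\Delta u=z-\theta u,\qquad z\in\theta u_D+V(u),\qquad (z,v)_u=\langle g,v\rangle-\int_\Omega\gamma\,\nabla u\cdot\nabla v\quad\text{for all }v\in V(u). \tag{2.3}$$

For homogeneous integrands this splitting is classical, see KAHNG [10]. If $2<q\le4$, then $0\le\gamma\le1$ and $a\le1+|\xi|^2$. For *every* $u\in u_D+V$, all Lipschitz functions then have finite local norm, and (2.3) is uniquely solvable. We take (2.3) as the definition of $\Delta u$ for $q>2$. In a finite element space it is just the ordinary Newton correction.

We consider the *damped inexact Newton–Galerkin iteration*

$$u^{k+1}=u^k+\lambda_k\,\delta u^k,\qquad u^0\in u_D+V_0, \tag{2.4}$$

on closed subspaces $V_0\subset V_1\subset\dots\subset X$. In step $k$, with $u=u^k$ and $V=V_k$, the inexact correction is required to satisfy

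$$\delta u=\Delta u+r,\qquad r\in V(u),\qquad \|r\|_u\le\tfrac1{30}\min\big(\|\delta u\|_u,\|\delta u\|\big). \tag{2.5}$$

The iteration is called *exact* if $r=0$.

For $2<q\le4$ and $R>0$, put

$$K:=(1+R^2)^{(q-2)/2},\qquad a_R:=\min(a,K).$$

Let $W_R$ be the integrand with $W_R(0)=W(0)$ and gradient $a_R\xi$, and let $f_R$ be the corresponding functional. Such truncated energies are used in [3, 7] to define new iterations. Here $f_R$ only serves as a level function. It increases to $f$ as $R\to\infty$ and agrees with $f$ on functions with $|\nabla u|\le R$. Since $I\le W_R''\le3K\,I$ almost everywhere,

$$\tfrac12\|v\|^2\le f_R(u+v)-f_R(u)-\langle f_R'(u),v\rangle\le\tfrac32K\|v\|^2 . \tag{2.6}$$

Moreover, $W_R$ is a convex function of $|\xi|^2$. This gives the tangent inequality known from Kačanov's method,

$$a_R(\xi)\,\xi\cdot(\xi-\zeta)\ge W_R(\xi)-W_R(\zeta)+\tfrac12a_R(\xi)|\xi-\zeta|^2 . \tag{2.7}$$

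The next lemma bounds the mismatch between the Hessian of $W$ and the gradient of $W_R$. It is the step that fails beyond quartic growth.

**Lemma 2.1** *Let $2<q\le4$ and $|\zeta|\le R/10$. For any $\xi\in\mathbb R^d$, evaluate $a_R,\gamma,A$ at $\xi$ and put $m:=(a_R-\gamma)\xi-\theta A\zeta$. Then*

$$A^{-1}m\cdot m\le\tfrac32\,\theta\,a_R\,|\xi-\zeta|^2 .$$

**Proof.** If $|\xi|\le R$, then $m=\theta A(\xi-\zeta)$ by (2.2), and the claim follows from $\theta A\le aI$.

Let $|\xi|>R$. By (2.2), $\xi$ is an eigenvector of $A$ with eigenvalue $(a-\gamma)/\theta$. As $0\le K-\gamma\le a-\gamma$, the first term of $m$ satisfies

$$(K-\gamma)^2A^{-1}\xi\cdot\xi=\theta\,\frac{(K-\gamma)^2}{a-\gamma}\,|\xi|^2\le\theta K|\xi|^2 .$$

Because $q\le4$, the quotient $a/|\xi|^2$ decreases with $|\xi|$. Thus $a\le K|\xi|^2/R^2$, and the second term satisfies

$$\theta^2A\zeta\cdot\zeta\le\theta a|\zeta|^2\le\theta K|\xi|^2/100 .$$

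The triangle inequality and $|\xi-\zeta|\ge\frac9{10}|\xi|$ give the claim with the constant $(11/9)^2<3/2$. ■

We can now compare one damped Newton step with an arbitrary Lipschitz function. For a given gradient bound $M>0$, define a level function $T$ and constants as follows:

$$\begin{array}{llll}
1<q\le2:& T=f,\ \ K=1, & \bar\lambda=q-1, & \kappa=\tfrac12(q-1)(1+M^2)^{(q-2)/2},\\[3pt]
2<q\le4:& T=f_R,\ \ R=10M,\quad & \bar\lambda=1/(66K),\quad & \kappa=\theta .
\end{array} \tag{2.8}$$

**Theorem 2.2** *Let $1<q\le4$. Let $u,w\in u_D+V$ with $|\nabla w|\le M$, and let $\delta u$ satisfy (2.5). Then*

$$T(u+\lambda\,\delta u)-f(w)\le(1-\kappa\lambda)\big(T(u)-f(w)\big)\qquad\text{for }0\le\lambda\le\bar\lambda . \tag{2.9}$$

*For $q\le2$ these steps do not increase $f$. For $q>2$ we have in addition*

$$\langle f_R'(u),\delta u\rangle\le-\theta\big(f_R(u)-f(w)\big)-\tfrac1{44}\|\delta u\|^2 . \tag{2.10}$$

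**Proof.** Write $\xi=\nabla u$, $\zeta=\nabla w$ and $e=\xi-\zeta$.

*Case $2<q\le4$.* The correction itself may have infinite local energy. We therefore test the Newton equation with

$$v:=\delta u+\theta(u-w)=z-\theta w+r\in V(u).$$

Inserting $z=v+\theta w-r$ into (2.3) and eliminating $\langle g,v\rangle$, we obtain

$$\langle f_R'(u),v\rangle=\int_\Omega m\cdot\nabla v-\|v\|_u^2+(r,v)_u .$$

Young's inequality and Lemma 2.1 give

$$\int_\Omega m\cdot\nabla v\le\tfrac78\|v\|_u^2+\tfrac27\int_\Omega A^{-1}m\cdot m\le\tfrac78\|v\|_u^2+\tfrac37\theta\int_\Omega a_R|e|^2 .$$

By (2.7) and $f_R(w)=f(w)$,

$$\langle f_R'(u),u-w\rangle\ge f_R(u)-f(w)+\tfrac12\int_\Omega a_R|e|^2 .$$

Since $\delta u=v-\theta(u-w)$ and $a_R\ge1$, these three relations yield

$$\langle f_R'(u),\delta u\rangle\le-\theta\big(f_R(u)-f(w)\big)-P+(r,v)_u,\qquad P:=\tfrac18\|v\|_u^2+\tfrac\theta{14}\|u-w\|^2 .$$

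By the Cauchy–Schwarz inequality,

$$\|\delta u\|^2\le\big(\|v\|_u+\theta\|u-w\|\big)^2\le(8+14\theta)P\le22P .$$

Hence (2.5) gives $(r,v)_u\le\frac1{30}\sqrt{22P}\sqrt{8P}\le P/2$, and (2.10) follows. For $\lambda\le\bar\lambda$ we have $\frac32K\lambda^2\le\lambda/44$, so (2.6) and (2.10) imply (2.9).

*Case $1<q\le2$.* Now $W$ is concave in $|\xi|^2$, and $(q-1)aI\le A\le aI$. Together with (2.5), this gives

$$f(u+\lambda\delta u)\le f(u)+\lambda\langle f'(u),\delta u\rangle+\frac{\lambda^2\|\delta u\|_u^2}{2(q-1)},\qquad \langle f'(u),\delta u\rangle\le-\tfrac{29}{30}\|\delta u\|_u^2 . \tag{2.11}$$

As $\|\Delta u\|_u\le\frac{31}{30}\|\delta u\|_u$, a step with $\lambda\le q-1$ decreases $f$ by at least $\lambda\|\Delta u\|_u^2/4$.

Every point $\xi'$ on the segment from $\xi$ to $\zeta$ satisfies $1+|\xi'|^2\le(1+|\xi|^2)(1+M^2)$. Therefore $A(\xi')\ge2\kappa A(\xi)$, and Taylor's formula gives

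$$\langle f'(u),u-w\rangle\ge f(u)-f(w)+\kappa\|u-w\|_u^2 .$$

Note that $u-w\in V(u)$. Expanding $\|\Delta u+2\kappa(u-w)\|_u^2\ge0$ with the help of (2.1), we obtain $\|\Delta u\|_u^2\ge4\kappa\,(f(u)-f(w))$. This proves (2.9). ■

For the global theorem, fix finite dimensional spaces $S_0\subset S_1\subset\dots$ of Lipschitz functions vanishing on $\partial\Omega$, with union dense in $W_0^{1,q}(\Omega)$. The standard example is a finite element hierarchy. No regularity of $u^*$ is assumed.

**Theorem 2.3** *Let $1<q\le4$. Fix damping factors with*

$$0<\lambda_k\le\min(1,q-1),\qquad\sum_k\lambda_k=\infty,\qquad\text{and}\quad\lambda_k\to0\ \text{ if }q>2 .$$

*Then for all $\varepsilon,B>0$ there is an index $n$ with the following property. Every iteration (2.4), (2.5) with $\|u^0-u_D\|_X\le B$ and $V_j\supset S_j$ for $j\le n$ satisfies*

$$\|u^k-u^*\|_X\le\varepsilon\qquad\text{for all }k\ge n .$$

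*In particular, $u^k\to u^*$ in $X$, both in function space ($V_k=X$) and with one Newton step per mesh ($V_k=S_k$). On any fixed mesh $S_\ell$ with $\ell\ge n$, the accuracy $\varepsilon$ is reached within $n$ steps.*

**Proof.** Let $\varepsilon'>0$. Choose $j$ and $w\in u_D+S_j$ with $f(w)\le f^*+\varepsilon'$.

First let $q>2$. Denote by $u_R$ the minimizer of $f_R$ on $u_D+X$, and put $b_R:=f^*-f_R(u_R)\ge0$. We claim that $b_R\to0$. The values $f_R(u_R)$ increase with $R$, and the $u_R$ are bounded in $H^1$. Let $\bar u$ be a weak limit point as $R\to\infty$. Weak lower semicontinuity gives $f_{R'}(\bar u)\le\lim f_R(u_R)$ for each fixed $R'$. By monotone convergence, $f^*\le f(\bar u)\le\lim f_R(u_R)$, which proves the claim.

Applying (2.6) at $u_R$ to both $u$ and $u^*$, and using $f_R(u^*)\le f^*$, we obtain

$$\|u-u^*\|^2\le4\big(f_R(u)-f^*\big)+8b_R\qquad\text{for all }u\in u_D+X . \tag{2.12}$$

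Fix $M\ge\|\nabla w\|_\infty$ so large that $b_R\le\varepsilon'$ for $R=10M$. Then fix $k_1\ge j$ such that $\lambda_k\le\bar\lambda$ for all $k\ge k_1$.

To control the first $k_1$ steps, use (2.10) with the comparison function $u_D$ and the radius $R_0=10(1+\|\nabla u_D\|_\infty)$. Since $f_{R_0}$ is bounded below and $f_{R_0}'$ grows at most linearly, this gives

$$\|\delta u\|\le C(1+\|u\|)$$

with $C$ independent of $V$. Thus $f_R(u^{k_1})-f(w)\le C'$, with one constant $C'>0$ for all iterations considered. By (2.9),

$$f_R(u^k)-f(w)\le C'\exp\Big(-\theta\sum_{i=k_1}^{k-1}\lambda_i\Big)\le\varepsilon'\qquad\text{for }k\ge n,$$

if $n\ge k_1$ is large enough. Now (2.12) gives $\|u^k-u^*\|^2\le16\varepsilon'$.

For $q\le2$ the values $f(u^k)$ do not increase, and (2.9) applies from step $j$ on. In the same way we get $f(u^k)\le f^*+2\varepsilon'$ for $k\ge n$. Taylor's formula at $u^*$ gives

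$$f(u)-f^*\ge\frac{q-1}2\int_\Omega\big(1+|\nabla u|^2+|\nabla u^*|^2\big)^{(q-2)/2}|\nabla(u-u^*)|^2 .$$

By Hölder's inequality, $\|u-u^*\|_X^2\le C(f(u)-f^*)$ on each level set. In both cases it remains to take $\varepsilon'$ small. ■

If the solution has a bounded gradient, the damping factors need not tend to zero.

**Theorem 2.4** *Let $1<q\le4$ and $|\nabla u^*|\le M$. Let $w_k\in u_D+V_k$ satisfy $|\nabla w_k|\le M$. Use a constant damping factor $\lambda\in(0,\bar\lambda]$, and put $\rho=1-\kappa\lambda$ and $E(u)=T(u)-f^*$. Then, for every starting point,*

$$E(u^{k+1})\le\rho\,E(u^k)+\tfrac32K(1-\rho)\,\|w_k-u^*\|^2 . \tag{2.13}$$

*For $q>2$, moreover,*

$$\tfrac12\|u-u^*\|^2\le E(u)\le\tfrac32K\|u-u^*\|^2 . \tag{2.14}$$

**Proof.** For $q>2$ we have $f_R(u^*)=f^*$ and $f_R'(u^*)=0$, so (2.14) is a special case of (2.6). For $q\le2$ the upper bound in (2.14) holds because $A\le I$. Apply this upper bound to $w_k$ and insert it into (2.9). ■

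In function space we may take $w_k=u^*$, and the convergence is linear. On shape regular meshes, however strongly graded, we may take $w_k=u_D+I_k(u^*-u_D)$ with the Scott–Zhang projection $I_k$ [13]. This projection is stable in $W^{1,\infty}$ and in $H^1$. Hence $M$ can be chosen independently of the mesh, and $\|w_k-u^*\|$ is bounded by a fixed multiple of the best approximation error.

**Remark 1.** The Lipschitz condition (2.7) of [6], on an open set $D\subset u_D+W_0^{1,q}$, implies

$$\big|(v,v)_{u+v}-(v,v)_u\big|\le\omega\|v\|_u^3\qquad\text{for }u,\,u+v\in D .$$

By density, some $u\in D$ is affine near a point $x_0$. Take $v=\varepsilon v_1((x-x_0)/\varepsilon)$ with $v_1\in C_c^\infty$. The left side equals $c\,\varepsilon^d$, and the right side is $O(\varepsilon^{3d/2})$. For $q\ne2$ we have $c\ne0$ when $v_1$ is a large multiple of a fixed bump function. So no finite $\omega$ exists.

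**Remark 2.** For $2<q\le4$, the proof of Theorem 2.2 also applies to the coefficient $a=1+|\xi|^{q-2}$, with $\gamma=1-\theta$ and $K=1+R^{q-2}$. It does not use that $u$ is scalar.

## 3 Damping Strategies and Multilevel Iteration

The threshold $\bar\lambda$ is a worst case value. We now give strategies that allow longer steps, and then combine the iteration with mesh refinement.

### 3.1 Choice of the damping factors

If a gradient bound is known, it suffices to replace $f$ by $T$ in the restricted monotonicity test of [6]. The test then reads

$$T(u+\lambda\,\delta u)\le T(u)+\frac\lambda2\langle T'(u),\delta u\rangle . \tag{3.1}$$

**Lemma 3.1** *In the situation of Theorem 2.2, let $T(u)\ge f(w)$. Then every $\lambda\in(0,\bar\lambda/2]$ passes the test (3.1). Every $\lambda\in(0,1]$ that passes it satisfies (2.9) with $\kappa/2$ in place of $\kappa$.*

**Proof.** The first claim follows from (2.11) if $q\le2$, and from (2.6) and (2.10) if $q>2$. Differentiating (2.9) at $\lambda=0$ gives $\langle T'(u),\delta u\rangle\le-\kappa(T(u)-f(w))$. This implies the second claim. ■

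For $q>2$ the test involves $M$. If $M$ is unknown, we can monitor the size of the corrections instead. On a fixed space $V$, repeat the following *cycle*, which contains no problem dependent parameter.

> For $n=1,2,4,\dots$, perform $n^2$ Newton steps with $\lambda=1/n$, each time starting from the current iterate $u$. Replace $u$ by the first end point $\tilde u$ whose correction satisfies $\|\delta\tilde u\|\le\frac12\|\delta u\|$.

**Theorem 3.2** *Let $2<q\le4$ and $w\in u_D+V$. Assume $|\nabla u^*|\le M$ and $|\nabla w|\le M$, and put $\eta=\|w-u^*\|$. There is a constant $C=C(q,M)$ such that, for every $\varepsilon>C\eta$, the above strategy reaches $\|u-u^*\|\le\varepsilon$ after at most*

$$C\log\big(2+\|u^0-u^*\|/\varepsilon\big)$$

*linear solves. If $V=S_\ell$ and the corrections are exact, the accepted iterates converge to the discrete minimizer. They eventually do so by undamped steps, and quadratically.*

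**Proof.** From (2.10), (2.14) and the Lipschitz continuity of $f_R'$ we obtain

$$\tfrac\theta2\|u-u^*\|^2+\tfrac1{44}\|\delta u\|^2\le3K\|u-u^*\|\,\|\delta u\|+\tfrac32K\eta^2 .$$

By Young's inequality there is $C_1=C_1(q,M)$ such that, for all $u\in u_D+V$,

$$\|u-u^*\|\le C_1(\|\delta u\|+\eta),\qquad\|\delta u\|\le C_1(\|u-u^*\|+\eta). \tag{3.2}$$

Suppose a cycle starts with the error $x=\|u-u^*\|>\varepsilon$. If $C\ge2C_1$, then $\|\delta u\|\ge x/(2C_1)$. For a trial with $n\ge66K$, Theorem 2.4 gives

$$\|\tilde u-u^*\|^2\le3K\big(e^{-\theta n}x^2+\eta^2\big).$$

If $n$ and $C$ exceed bounds depending only on $q$ and $M$, then (3.2) yields $\|\delta\tilde u\|\le x/(4C_1)$, and the trial is accepted. So each such cycle costs a bounded number of solves and halves $\|\delta u\|$. Initially $\|\delta u\|\le C_1(\|u^0-u^*\|+\eta)$, and $\|\delta u\|\ge\varepsilon/(2C_1)$ as long as the error exceeds $\varepsilon$. This proves the first claim.

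The argument uses the optimality of $u^*$ only in directions of differences of the functions involved. For $V=S_\ell$ it therefore applies with both $u^*$ and $w$ replaced by the discrete minimizer, and $M$ by a bound for its gradient. Then $\eta=0$, and convergence follows. On $u_D+S_\ell$ the functional is smooth with positive definite Hessian. Near the minimizer, the undamped step thus converges quadratically and is accepted. ■

### 3.2 Newton steps per refinement level

**Corollary 3.3** *Let $1<q\le4$ and $|\nabla u^*|\le M$. Let $w_\ell\in u_D+S_\ell$ satisfy $|\nabla w_\ell|\le M$ and $\|w_\ell-u^*\|\le\eta_\ell$, where $\eta_\ell\ge\sigma\eta_{\ell-1}>0$ for a fixed $\sigma>0$. Choose $\lambda$ and $\rho$ as in Theorem 2.4, and an integer $\nu\ge1$ with $\rho^\nu\le\sigma^2/2$. Starting from any $U_0\in u_D+S_0$, obtain $U_\ell$ from $U_{\ell-1}$ by $\nu$ Newton steps in $S_\ell$. Then*

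$$E(U_\ell)\le\big(3K+2^{-\ell}E(U_0)/\eta_0^2\big)\,\eta_\ell^2 .$$

**Proof.** By (2.13), $E(U_\ell)/\eta_\ell^2\le\frac12E(U_{\ell-1})/\eta_{\ell-1}^2+\frac32K$. Now use induction. ■

A fixed number of linear problems per level, each solved to the fixed relative accuracy (2.5), therefore keeps pace with the discretization error. The coarse mesh need not resolve the nonlinearity, and the starting point need not be close to the solution.

## 4 Counterexamples

Throughout this section $u_D=0$ and all corrections are exact. We denote by $\phi\in H_0^1(\Omega)$ the solution of the Poisson problem with load $g$. Since $A(0)=I$, it is the Newton correction at $u=0$.

The *first* counterexample shows that the decrease of $f$ has to be given up as soon as $q>2$. If $\phi\notin W^{1,q}$, then $f(\lambda\phi)=\infty$ for all $\lambda>0$, so a monotone iteration in function space cannot leave $u^0=0$. The discrete iterations inherit this defect.

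**Theorem 4.1** *Let $q>2$ and $\phi\notin W^{1,q}(\Omega)$. Let $u_\ell^k$ be Newton iterates in $S_\ell$ with $u_\ell^0=0$. Let the damping factors in $[0,1]$ be chosen in any way that ensures $f(u_\ell^k)\le f(0)$. Then, for every fixed $k$,*

$$u_\ell^k\to0\ne u^*\quad\text{in }W^{1,q}(\Omega)\qquad\text{as }\ell\to\infty .$$

**Proof.** We have $u^*\ne0$ because $g\ne0$. The inequality $f(u)\le f(0)$ implies $\|\nabla u\|_{L^q}^q\le q\langle g,u\rangle$. So all iterates are bounded in $W^{1,q}$, and it suffices to prove convergence in $H^1$.

Assume the claim for some $k$, and write $u=u_\ell^k$. Then $A(\nabla u)\to I$ and $\tau(\nabla u)\to0$ in $L^1$. By (2.1),

$$\|\Delta u\|\le\|\Delta u\|_u\le\|\phi\|+\Big(\int_\Omega a|\nabla u|^2\Big)^{1/2}\le C .$$

As $A-I$ is positive semidefinite, each fixed $v\in\bigcup_jS_j$ satisfies

$$\Big|\int_\Omega(A-I)\nabla\Delta u\cdot\nabla v\Big|\le\|\Delta u\|_u\Big(\int_\Omega(A-I)\nabla v\cdot\nabla v\Big)^{1/2}\to0 .$$

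Passing to the limit in (2.1) shows that $\Delta u\rightharpoonup\phi$ in $H^1$.

If the damping factors of step $k$ were bounded away from zero along a subsequence, the corrections would be bounded in $W^{1,q}$ along it. This contradicts $\phi\notin W^{1,q}$. Hence these factors tend to zero, and $u_\ell^{k+1}\to0$ in $H^1$. ■

**Example with a smooth solution.** Let $d=3$ and $q>3$. Let $\Omega=\{r\omega:\,0<r<1,\ \omega\in\Sigma\}$, where $\Sigma$ is the unit sphere without a closed cap. Let $Y$ be the first Dirichlet eigenfunction of $\Sigma$, with eigenvalue $\mu(\mu+1)$, $\mu>0$. As the cap shrinks, $\mu\to0$, so we may assume $(1-\mu)q\ge3$.

Prescribe $u^*\in C_c^\infty(\Omega)$ and $g=-\operatorname{div}\tau(\nabla u^*)$. The function $y(r)=\int_\Sigma\phi Y$ solves

$$-(r^2y')'+\mu(\mu+1)y=r^2\int_\Sigma gY,\qquad y(1)=0 .$$

Near $r=0$ we have $y=cr^\mu$, and Green's formula gives

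$$(2\mu+1)\,c=\int_\Omega\tau(\nabla u^*)\cdot\nabla\big((r^{-1-\mu}-r^\mu)Y\big).$$

Suppose that $c=0$ for all $u^*$. Concentrating $u^*$ at a point and then letting its amplitude grow, we would obtain $\int|\nabla v|^{q-2}\partial_nv=0$ for some direction $n$ and all $v\in C_c^\infty(\mathbb R^3)$. This is false for thin bumps with an asymmetric profile in the direction $n$. So $c\ne0$ for some $u^*$, and then $\phi\notin W^{1,q}$. For $3<q\le4$, both Theorem 2.4 and Theorem 4.1 apply to this problem.

The *second* counterexample quantifies the loss for the usual backtracking rule, which selects the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ that passes (3.1) with $f$ in place of $T$.

**Theorem 4.2** *Let $q>2$ and $0<\alpha<(q-2)/(3q-2)$. Consider linear elements on the uniform mesh of width $h=1/N$ in $\Omega=(-1,1)$. There are loads $g_N\to0$ in $H^{-1}$ and starting points $u_N^0\to1-|x|$ in $W^{1,q}$ such that, for large $N$, Newton's method with backtracking satisfies*

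$$\|u_N^k-u_N^*\|\ge1\qquad\text{for all }k\le N^\alpha .$$

**Proof.** We use even functions, described by their slopes $\xi_i$ on the $N$ elements in $(-1,0)$. The load is $\langle g,v\rangle=\int\tilde Gv'$, where $\tilde G$ is odd and equals $G_i$ on element $i$. Then

$$f=2h\sum_i\big(W(\xi_i)-G_i\xi_i\big),$$

and the correction has the slopes $y_i=(G_i-\tau(\xi_i))/A(\xi_i)$. A damping factor $t$ passes the test if and only if

$$\mathcal B(t):=h\sum_i\big(W(\xi_i+ty_i)-W(\xi_i)-t\tau(\xi_i)y_i\big)\le\frac t2\,\epsilon,\qquad \epsilon:=h\sum_iA(\xi_i)y_i^2 .$$

By convexity, the passing values form an interval starting at zero.

*Parameters.* Fix $\alpha'$ strictly between $\alpha$ and $(q-2)/(3q-2)$. Let $n=\lfloor N^\alpha\rfloor$, and let $\lambda$ be a power of $\frac12$ within a factor two of $N^{-\alpha'}$. Put $\epsilon_0=\tau(1)^2/A(1)$, and define $G$ and $H=\lambda G$ by

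$$hH^q/q=\lambda\epsilon_0/3 .$$

Then $n\lambda\to0$ and $H\to\infty$. Moreover, $hG^2/\lambda$ is of order $(N^{q-2}\lambda^{3q-2})^{-1/q}$, which tends to zero. Consequently $nhG^2\to0$. Also $\tau(H/2)/G\to\infty$, since this quotient is of order $1/(hG^2)$.

*Data.* The map $\Lambda(x)=x+\lambda(G-\tau(x))/A(x)$ satisfies $\Lambda(x)>x$ for $x\le0$, and $\Lambda(x)\to-\infty$ as $x\to-\infty$. So there are numbers $0=x_0>x_1>\dots$ with $\Lambda(x_{j+1})=x_j$. Since $A$ increases with $|x|$,

$$|\tau(x_{j+1})|-|\tau(x_j)|\le\lambda\big(G+|\tau(x_{j+1})|\big).$$

Thus $G+|\tau(x_j)|\le(1-\lambda)^{-j}G$, and $|x_j|^{q-1}\le|\tau(x_j)|\le G$ for $j\le n$ and large $N$.

On the *special* elements $j=0,\dots,n-1$, set $G_j=G$ and $\xi_j^0=x_j$. On all others, set $G_i=0$ and $\xi_i^0=1$. The asserted convergence of the data follows from $nhG^2\to0$.

*The iteration.* Let $k<n$, and assume that the first $k$ damping factors were equal to $\lambda$. The slopes then fall into three groups.

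- The ordinary slopes lie in $[(1-\lambda)^n,1]$. They contribute $\epsilon_0+o(1)$ to $\epsilon$.
- The special slopes with $j\ge k$ equal $x_{j-k}$. They contribute at most $4nhG^2=o(1)$.
- The special slopes with $j<k$ have jumped from $0$ to $H$. They have stayed in $[H/2,H]$, because $-\xi_j\le y_j\le0$ there. They contribute $O(nhH^q)=O(n\lambda)=o(1)$.

Hence $\epsilon=\epsilon_0+o(1)$, uniformly in $k$. For $t=\lambda$, every slope except $\xi_k=0$ moves towards zero without crossing it. These slopes contribute at most $\lambda^2\epsilon/2$ to $\mathcal B(\lambda)$, and a nonnegative amount to $\mathcal B(2\lambda)$. Therefore

$$\mathcal B(\lambda)=\big(\tfrac13+o(1)\big)\lambda\epsilon_0,\qquad\mathcal B(2\lambda)\ge\big(\tfrac{2^q}3+o(1)\big)\lambda\epsilon_0 .$$

So $\lambda$ passes the test and $2\lambda$ fails, which completes the induction. During the first $n$ steps the ordinary slopes remain $1-o(1)$, whereas those of the solution vanish. ■

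For $2<q\le4$, the fixed damping factor $1/132$ solves the same problems uniformly in $N$. Indeed, Theorem 2.2 with $w=0$ and $R=1$ gives

$$\|u_N^k-u_N^*\|\le C(1-\theta/132)^{k/2}+C\|g_N\|_{H^{-1}} .$$

The exponent $(q-2)/(3q-2)$ also appears in the upper bound of [1] for a different algorithm for $\ell_q$ regression.

The *third* counterexample shows that Theorem 2.3 cannot be extended beyond $q=4$. For $q>4$, equation (2.3) may have no solution, in which case the iteration breaks down. Otherwise it can be trapped: the first step makes the linearized problem infinitely stiff along a hyperplane, and no later step removes this stiffness.

**Theorem 4.3** *Let $q>4$ and $d\ge2$. There are $g\in H^{-1}(\Omega)$ and $c>0$ with the following properties.*

*(a) For $V_k=X$, $u^0=0$ and arbitrary $\lambda_k\in(0,1]$, all Newton iterates that exist satisfy $\|u^k-u^*\|\ge c$.*

*(b) Let in addition $q\le6$. Let $u_\ell^k$ be the Newton iterates in $S_\ell$ with $u_\ell^0=0$ and a fixed $\lambda_0\in(0,1]$. The later damping factors in $[0,1]$ may depend arbitrarily on $\ell$. Then $\liminf_{\ell\to\infty}\|u_\ell^k-u^*\|\ge c$ for every $k$.*

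**Proof.** *The load.* We may assume that $\Omega$ contains the closure of a ball $B$ centered at the origin. Let $\Gamma=B\cap\{x_1=0\}$. Choose a radial function $0\ne w\in C_c^\infty(B)$ that is constant near the origin. Then $\tau(\nabla w)=\nabla\phi_0$ for a radial $\phi_0\in C_c^\infty(B)$.

The functions $\partial_2w$ and $\partial_2\phi_0=a(\nabla w)\partial_2w$ are linearly independent on $\Gamma$. So there is $\chi\in C_c^\infty(\Gamma)$ such that

$$L(v):=\int_\Gamma v\,\partial_2\chi\qquad\text{satisfies}\qquad L(\phi_0)=0,\quad L(w)=1 .$$

By the trace theorem, $L$ is continuous on $H_0^1(\Omega)$.

Since $q>4$, we can choose $\beta$ with $2/q<\beta<1/2$. Let $\psi\in C_c^\infty(B)$ equal one near $\operatorname{supp}\chi$, and define $g$ through

$$\phi=\phi_0+s\,\psi\,|x_1|^{1-\beta}\in H_0^1(\Omega).$$

For $s=0$ the solution is $w$. By strong monotonicity, $\|u^*-w\|\le Cs$. Fix $s>0$ so small that $L(u^*)\ge\frac12$, and put $c=1/(2\|L\|)$.

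*Part (a).* It suffices to show that $L(u^k)=0$ for all $k$. This holds for $u^0=0$ and $u^1=\lambda_0\phi$. By (2.3),

$$u^{k+1}=(1-\theta\lambda_k)u^k+\lambda_kz^k,\qquad\|z^k\|_{u^k}<\infty , \tag{4.1}$$

so it remains to prove $L(z^k)=0$ for $k\ge1$.

Consider the layers $\Gamma_t=(0,t)\times\operatorname{supp}\chi$. We claim that for each $k\ge1$ there are $c_k,C_k>0$ such that, for small $t$,

$$\big|\Gamma_t\cap\{|\nabla u^k|<c_kt^{-\beta}\}\big|\le C_k\,t^{\beta q}. \tag{4.2}$$

For $k=1$ the set is empty if $c_1$ is small. Assume (4.2) for some $k$, and put $c_{k+1}=(1-\theta)c_k/2$. Consider a point where $|\nabla u^k|\ge c_kt^{-\beta}$ but $|\nabla u^{k+1}|<c_{k+1}t^{-\beta}$. By (4.1), $|\nabla z^k|\ge c_{k+1}t^{-\beta}$ at this point, and hence

$$a(\nabla u^k)|\nabla z^k|^2\ge c_k^{q-2}c_{k+1}^2\,t^{-\beta q}.$$

By Chebyshev's inequality, such points have measure at most $C\|z^k\|_{u^k}^2t^{\beta q}$. This proves (4.2) for $k+1$.

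From (4.2), $a\ge1$ and $\beta<\frac12$ we obtain

$$\int_{\Gamma_t}\frac{dx}{a(\nabla u^k)}\le C\big(t^{1+\beta(q-2)}+t^{\beta q}\big)\le Ct^{\beta q}.$$

For $v\in H^1_0$, let $L_y(v)$ denote $L(v)$ with $\Gamma$ shifted to $x_1=y$. For $0<y<t$ we have

$$|L_y(v)-L(v)|\le C\int_{\Gamma_t}|\partial_1v|,\qquad\int_0^tL_y(v)\,dy=-\int_{\Gamma_t}\chi\,\partial_2v .$$

Together with the Cauchy–Schwarz inequality, this gives

$$|L(z^k)|\le\frac Ct\int_{\Gamma_t}|\nabla z^k|\le C\,\|z^k\|_{u^k}\;t^{\beta q/2-1}. \tag{4.3}$$

Since $\beta q>2$, letting $t\to0$ yields $L(z^k)=0$.

*Part (b).* For $q\le6$ we have $\gamma^2|\xi|^2/a\le1+|\xi|^2$. So (2.3) gives $\|z\|_u\le C(1+\|u\|)$ in every $S_\ell$. By induction, $\|z_\ell^k\|_{u_\ell^k}$ is bounded uniformly in $\ell$ for each $k$.

Furthermore, $u_\ell^1\to\lambda_0\phi$ in $H^1$. After halving $c_1$, the measure in (4.2) for $u^1_\ell$ therefore tends to zero for each fixed small $t$. The argument above now gives (4.2) and (4.3) with $\limsup_{\ell\to\infty}$ on their left sides. Hence $L(u_\ell^k)\to0$ for every $k$. ■

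**Remark 3.** The proof of (a) also applies to the smooth load with $s=0$ and the starting point $u^0=\psi|x_1|^{1-\beta}\in H_0^1$, which has infinite energy. So Theorem 2.4 does not extend to $q>4$ either.

**Remark 4.** At the other end of the range lies the minimal surface problem $q=1$. Take $\Omega=(-1,1)$, $g=0$ and $u=1-|x|^{2/3}$. The Newton equation gives

$$(\Delta u)'=(1+u'^2)^{3/2}\big(\text{const}-\tau(u')\big).$$

The flux $\tau(u')$ has the limits $\pm1$ at the origin. Whatever the constant, $|(\Delta u)'|$ therefore grows like $1/|x|$ on at least one side. No Newton correction exists in $W^{1,1}$, although the solution is $u^*=0$.

## Conclusion

For the model class (1.1), damping alone makes Newton's method globally convergent, uniformly in the mesh, for $1<q\le4$. For $d\ge2$ and general loads in $H^{-1}$, the upper limit cannot be raised. The decrease of the functional is a suitable damping criterion only up to $q=2$. Between $2$ and $4$, the damping factors can be prescribed in advance. For solutions with bounded gradient they can also be controlled by a truncated functional or by the size of the corrections.

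The bounds count linear elliptic problems, and the cost of solving each of them is not analyzed here. Whether convergence persists for $q>4$ on Lipschitz domains, when both the load and the starting point are smooth, is not decided by these results.
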